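# A Plancherel theorem for the $A$-transform and optimal stopping of reversible Lévy processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a Lévy process in $\mathbb R^d$ that is symmetric, or reversible with respect to an exponential weight. Let $x+\eta(x)$ be the point at which a continuous function $\gamma$ is largest along the path $x+X$ before an independent exponential time. We prove that, if this point is almost surely unique, the averaging operator $\varphi\mapsto\mathbf E\,\varphi(x+\eta(x))$ is unitary from an $L^2$ space onto the energy space of $X$. Its inverse is an $A$-transform for non-monotone $\gamma$. No smoothness is needed, and uniqueness holds after adding almost any linear function to $\gamma$.

For these processes we deduce a Wiener–Hopf factorisation along $\gamma$, and we show that subtracting from a function its expected supremum is non-expansive in energy. This gives an explicit iteration of expected suprema that solves the optimal stopping problem for every bounded continuous reward of finite energy. For smooth compactly supported rewards the error after $n$ steps is $O(1/n)$.

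## 1. Introduction

One-sided optimal stopping problems for Lévy processes were solved in [13, 20, 21] by writing the reward as an average over the supremum at an exponential time. The Wiener–Hopf factorisation makes this averaging invertible. Two-sided verification theorems appear in [7, 17], and general representations by expected suprema in [2, 3].

For non-monotone rewards, Boguslavskaya [4] proposed to replace the supremum by the position $\eta(x)$ at which the reward is largest along the path. She built an $A$-transform on this variable and formulated a stopping theorem under a co-monotonicity assumption. Three questions arise. Can averaging over $\eta(x)$, whose law depends on $x$, be inverted? What replaces the Wiener–Hopf factorisation? How can the method be used when co-monotonicity fails? We answer them for reversible Lévy processes in any dimension.

Let $X$ start from $0$, let $q>0$, and let $e_q$ be an independent exponential time of rate $q$. The stopping problem is
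$$V^*(x)=\sup_\tau\mathbf E\,e^{-q\tau}g(x+X_\tau),\tag{1.1}$$
with payoff $0$ on $\{\tau=\infty\}$.

Our main result, Theorem 3.1, concerns the maximiser $x+\eta(x)$ of a continuous function $\gamma$, assumed to be almost surely unique. It says that every function $u$ of finite energy has exactly one representation
$$u(x)=\mathbf E\,(\mathcal Au)(x+\eta(x)),\qquad\text{and that}\qquad\|u\|_{\mathcal E}^2=\int(\mathcal Au)^2\,dm .$$
Here $m$ is the law of the maximiser when the starting point is distributed according to the reversible measure.

Special cases of this structure are known.

- For increasing $\gamma$ on the line it is the Wiener–Hopf factorisation.
- For Markov chains it is an LU factorisation [22].
- For planar Brownian motion, related isometries come from Hadamard's variational formula. See Hedenmalm and Nieminen [11] for smooth families of domains, and Viklund and Wang [23] for foliations generated by Loewner chains.
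- Millar [16] proved that a strong Markov path splits at the extremum of a continuous function. This overlaps with Corollary 4.1, although we do not use his theorem.

To our knowledge, unitarity is new for rough level sets and for general jump processes in $\mathbb R^d$. Its proof rests on two pathwise telescoping identities.

Write $\Phi f(x)=\mathbf E\sup_{t\le e_q}f(x+X_t)$. Unitarity leads to the non-expansiveness of $f\mapsto f-\Phi f$ (Theorem 4.2). For a bounded continuous reward $g$ of finite energy, this justifies the following procedure.

- Start from $f_0=0$ and put $f_{n+1}=\frac{n+1}{n+2}\,(f_n+g-\Phi f_n)$.
- Take the first entrance into $\{f_n\ge0\}$ as the candidate stopping time.
- Take $\Phi(f_n^+)$ as the candidate value function.

Theorem 5.2 shows that the candidate values and the payoffs of the candidate times converge to $V^*$. No guess about the shape of the stopping region is involved. Chen and Goldberg [6] obtained a $1/n$ expansion in expected pathwise extrema for general bounded reward processes in discrete time. Their iterates depend on the past of the path, while ours are functions of the position.

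## 2. Definitions

### 2.1. The process and its energy space

We call $X$ *reversible* if for some $\theta\in\mathbb R^d$
$$\mathbf P(X_t\in dy)=e^{\theta\cdot y}\,\mathbf P(-X_t\in dy),\qquad t>0 .$$
This is assumed throughout. It holds for symmetric Lévy processes and their Esscher transforms. In particular it holds for Brownian motion with non-degenerate covariance and any drift.

Put $\mu(dx)=e^{\theta\cdot x}dx$ and $\mathbf Q=\mu\otimes\mathbf P$, and write $\xi_t=x+X_t$ and $\zeta=e_q$. Under $\mathbf Q$, each $\xi_t$ has law $\mu$, and the path on $[0,t]$ has the same law as its time reversal. We use $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for $L^2(\mu)$.

Multiplication by $e^{\theta\cdot x/2}$ turns the semigroup of $X$ into convolution with symmetric sub-probability measures. Their Fourier transforms are $e^{-t\Psi}$, where $\Psi\ge0$ is negative definite. The *energy space* $\mathcal F$ consists of those $u\in L^2(\mu)$ for which
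$$\|u\|_{\mathcal E}^2=(2\pi)^{-d}\int\Big(1+\frac{\Psi(p)}q\Big)\,\big|\big(e^{\theta\cdot x/2}u\big)^{\wedge}(p)\big|^2\,dp<\infty .$$
Its inner product is denoted by $\mathcal E$. For standard Brownian motion, $\|u\|_{\mathcal E}^2=\int(u^2+|\nabla u|^2/2q)\,dx$.

Let $L$ be the generator and put $Gh(x)=\mathbf E\,h(\xi_\zeta)$. Then $G=(1-L/q)^{-1}$, and $\mathcal E(Gh,u)=\langle h,u\rangle$ for $h\in L^2(\mu)$ and $u\in\mathcal F$.

Let $\mathcal F_b$ be the set of bounded continuous functions in $\mathcal F$. The space $C_c^\infty$ lies in the domain of $L$ and is dense in $\mathcal F$. For $u\in\mathcal F_b$, the approximating functions can also be chosen uniformly bounded and locally uniformly convergent. These standard facts follow by cutting off and mollifying, using the subadditivity of $\sqrt\Psi$.

For $\lambda>0$ put
$$P_\lambda u(x)=\frac{\lambda}{\lambda+q}\,\mathbf E\,u(x+X_{e_{\lambda+q}}),\qquad\mathcal E_\lambda(u,w)=\frac\lambda q\,\langle u-P_\lambda u,w\rangle .$$
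The Fourier multiplier of $\mathcal E_\lambda$ is $\frac\lambda q\frac{q+\Psi}{\lambda+q+\Psi}$, which increases to $1+\Psi/q$. Hence
$$\mathcal E_\lambda(u,u)\uparrow\|u\|_{\mathcal E}^2\in[0,\infty]\qquad(u\in L^2(\mu)).\tag{2.1}$$
With $S_yu(x)=u(x+y)$, the invariance of $\mu$ also gives
$$\mathcal E_\lambda(u,u)=\frac{\lambda}{\lambda+q}\Big(\|u\|^2+\frac{\lambda}{2q}\int\|S_yu-u\|^2\,\mathbf P(X_{e_{\lambda+q}}\in dy)\Big).\tag{2.2}$$

### 2.2. The random variable $\eta(x)$

Let $R[s,t]$ be the closure of $\{\xi_r:s\le r\le t\}$, and let $R=R[0,\zeta]$. These sets are compact. For every compact $B$,
$$\mathbf Q(R\cap B\ne\emptyset)<\infty .\tag{2.3}$$
Indeed, after entering the open $1$-neighbourhood of $B$, the path ends in the closed $2$-neighbourhood with probability at least $\mathbf P(\sup_{t\le e_q}|X_t|\le1)>0$. The endpoint $\xi_\zeta$ has law $\mu$, so (2.3) follows.

**Definition 2.1.** A continuous function $\gamma:\mathbb R^d\to\mathbb R$ is *simple* if, $\mathbf Q$-a.e., it has exactly one maximiser $Y=Y_\gamma$ on $R$. We put $\eta(x)=Y-x$, and denote by $m=m_\gamma$ the law of $Y$ under $\mathbf Q$.

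By (2.3), $m$ is a Radon measure. The maximiser may be visited more than once, and it may be a left limit of the path. When $\gamma$ is the reward, $\eta(x)$ is the variable introduced in [4].

**Lemma 2.1.** *Let $\gamma$ be continuous.*

*(a) The function $y\mapsto\gamma(y)+a\cdot y$ is simple for almost every $a\in\mathbb R^d$.*

*(b) If for almost every $x$ the law of $\max_R\gamma$ has no atoms, then $\gamma$ is simple.*

**Proof.** (a) For a fixed path, $a\mapsto\max_{y\in R}(\gamma(y)+a\cdot y)$ is convex, and every maximiser is a subgradient. A convex function is differentiable almost everywhere. Apply Fubini's theorem.

(b) Two distinct maximisers force $\max_{R[0,\tau]}\gamma=\max_{R[\tau,\zeta]}\gamma$ for some $\tau<\zeta$ that is rational or a jump time of $X$. Enumerate these times as stopping times of $X$. For each of them, $x+X_\tau$ avoids a given null set $\mathbf Q$-a.e. So, given the past at $\tau$, the second maximum has no atoms, and the equality has measure zero. $\triangle$

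### 2.3. The $A$-transform

Let $\gamma$ be simple, and write $\langle\cdot,\cdot\rangle_m$ and $\|\cdot\|_m$ for $L^2(m)$. Put
$$K\varphi(x)=K_\gamma\varphi(x)=\mathbf E\,\varphi(x+\eta(x)).$$
By Jensen's inequality, $K$ is a contraction from $L^2(m)$ to $L^2(\mu)$.

**Definition 2.2.** An *$A$-transform of $u$ along $\gamma$* is a function $\mathcal Au\in L^2(m)$ with $K\mathcal Au=u$.

In [4] the law of $\eta(x)$ is frozen at one value of $x$, and the resulting convolution is inverted. Here we invert the whole kernel. The two operations agree when $\eta(x)$ does not depend on $x$. We use none of the theorems of [4].

## 3. Main results. The Plancherel theorem

### 3.1. Auxiliary lemmas

Fix a simple $\gamma$. Mark the time axis by an independent Poisson process of rate $\lambda$, and let $t_1<\dots<t_N$ be the marks in $(0,\zeta)$. We couple these processes so that the marks increase with $\lambda$. They become dense as $\lambda\to\infty$.

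We use the following consequence of Mecke's formula and time reversal.

**(P)** *The $\mathbf Q$-expectation of a sum over the marks equals $\lambda/q$ times the expectation of one term under the following law. The position at the mark has law $\mu$. Given this position $x$, the reversed past and the future are independent marked copies of $x+X$, each run for an exponential time of rate $q$.*

Indeed, marks at time $t<\zeta$ occur with intensity $\lambda e^{-qt}dt=(\lambda/q)\,qe^{-qt}dt$, and the path on $[0,t]$ is reversible. By (P), $\gamma$ has $\mathbf Q$-a.e. a unique maximiser $Y_k^-$ on $R[0,t_k]$ and a unique maximiser $Y_k^+$ on $R[t_k,\zeta]$, for every $k$.

**Lemma 3.1.** *Let $\varphi_1,\varphi_2\in C_c$, let $h_1,h_2$ be bounded Borel functions, and put $w_i(x)=\mathbf E\,[\varphi_i(Y)h_i(\xi_\zeta)]$. Then $w_1,w_2\in\mathcal F$ and*
$$\mathcal E(w_1,w_2)=\mathbf Q\big[h_1(\xi_0)\,\varphi_1(Y)\varphi_2(Y)\,h_2(\xi_\zeta)\big].\tag{3.1}$$

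**Proof.** The functions $w_i$ are bounded, and they are integrable by (2.3). With the convention $\varphi_2(Y^+_{N+1})=0$, put
$$\Sigma_\lambda=\sum_{k=1}^N\varphi_1(Y_k^-)\big(\varphi_2(Y_k^+)-\varphi_2(Y_{k+1}^+)\big).$$
Apply (P) to $h_1(\xi_0)\Sigma_\lambda h_2(\xi_\zeta)$. The reversed past contributes $w_1(x)$, and the future contributes $w_2(x)-P_\lambda w_2(x)$. The same computation with absolute values proves integrability. Thus
$$\mathbf Q\big[h_1(\xi_0)\,\Sigma_\lambda\,h_2(\xi_\zeta)\big]=\mathcal E_\lambda(w_1,w_2).\tag{3.2}$$

We now evaluate $\Sigma_\lambda$ along one path. Let $\sigma$ be the last time $s\le\zeta$ with $Y\in\{\xi_{s-},\xi_s\}$, where $\xi_{0-}=\xi_0$. It exists because the set of such times is closed and non-empty. Almost surely $\sigma$ is not a mark. Let $j$ be the number of marks before $\sigma$, and put
$$a=\varphi_1(Y_j^-),\qquad b=\varphi_2(Y_{j+1}^+),$$
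with $a=0$ if $j=0$ and $b=0$ if $j=N$.

For $k\le j$ we have $Y_k^+=Y$, so the terms with $k<j$ vanish. For $k>j$ we have $Y_k^-=Y$, so these terms telescope. Therefore
$$\Sigma_\lambda=a\big(\varphi_2(Y)-b\big)+\varphi_1(Y)\,b=\varphi_1(Y)\varphi_2(Y)-\big(\varphi_1(Y)-a\big)\big(\varphi_2(Y)-b\big).\tag{3.3}$$

Since $\xi$ is a.s. continuous at $\zeta$, at least one of the following cases occurs.

* *$\sigma<\zeta$ and $\xi_\sigma=Y$.* As $\lambda\to\infty$, we have $t_{j+1}\downarrow\sigma$ and $\gamma(Y_{j+1}^+)\ge\gamma(\xi_{t_{j+1}})\to\gamma(Y)$. Every limit point of $Y_{j+1}^+$ is then a maximiser on $R$. Hence $Y_{j+1}^+\to Y$ and $b\to\varphi_2(Y)$.
* *$\sigma>0$ and $\xi_{\sigma-}=Y$.* Then $t_j\uparrow\sigma$, and the same argument gives $a\to\varphi_1(Y)$.

In either case $\Sigma_\lambda\to\varphi_1(Y)\varphi_2(Y)$. By (3.3), $\Sigma_\lambda$ is bounded uniformly in $\lambda$, and it vanishes unless $R$ meets $\operatorname{supp}\varphi_1$. By (2.3) and dominated convergence, (3.2) tends to the right side of (3.1).

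Taking the two pairs $(\varphi_i,h_i)$ equal and using (2.1) shows that $w_i\in\mathcal F$. Then $\mathcal E_\lambda(w_1,w_2)\to\mathcal E(w_1,w_2)$ by polarisation. $\triangle$

The summation in the next proof resembles the pathwise proofs of Doob's inequality in [1].

**Lemma 3.2.** *For $v\in C_c^\infty$,*
$$2\,\mathcal E(Kv,v)\ge\|v\|_m^2+\|v\|^2 .\tag{3.4}$$

**Proof.** Put $t_0=0$. For $0\le k\le N$, let $Z_k$ be the earliest of the points $\xi_{t_k},\dots,\xi_{t_N}$ at which $\gamma$ is largest. Put $z_k=v(Z_k)$, $z_{N+1}=0$ and $u_\lambda(x)=\mathbf E\,z_0$. By (P),
$$\mathcal E_\lambda(u_\lambda,v)=\mathbf Q\sum_{k=1}^Nv(\xi_{t_k})\,(z_k-z_{k+1}).$$
For each $k$, either $Z_k=\xi_{t_k}$ or $Z_k=Z_{k+1}$. So, on $\{N\ge1\}$, the sum equals
$$\sum_{k=1}^Nz_k(z_k-z_{k+1})=\tfrac12z_1^2+\tfrac12\sum_{k=1}^N(z_k-z_{k+1})^2\ \ge\ \tfrac12z_1^2+\tfrac12z_N^2 .$$

Let $\lambda\to\infty$. The marks become dense and $\gamma$ is simple, so $z_0,z_1\to v(Y)$ and $z_N\to v(\xi_\zeta)$. By Fatou's lemma,
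$$\liminf_{\lambda\to\infty}2\,\mathcal E_\lambda(u_\lambda,v)\ge\|v\|_m^2+\|v\|^2 .$$
By (2.3) and dominated convergence, $u_\lambda\to Kv$ in $L^2(\mu)$. Also $\frac\lambda q(v-P_\lambda v)\to(1-L/q)v$ in $L^2(\mu)$. Since $Kv\in\mathcal F$ by Lemma 3.1,
$$\mathcal E_\lambda(u_\lambda,v)\to\langle Kv,(1-L/q)v\rangle=\mathcal E(Kv,v).\qquad\triangle$$

### 3.2. The main theorem

**Theorem 3.1.** *Let $X$ be a reversible Lévy process in $\mathbb R^d$, and let $\gamma$ be simple. Then $K$ is a unitary operator from $L^2(m)$ onto $\mathcal F$. Thus every $u\in\mathcal F$ has exactly one $A$-transform along $\gamma$, every element of $L^2(m)$ arises in this way, and*
$$\mathcal E(u,w)=\int\mathcal Au\cdot\mathcal Aw\;dm,\qquad u,w\in\mathcal F.\tag{3.5}$$
*If $u=Gh$ with $h\in L^2(\mu)$, then*
$$\mathcal Au(Y)=\mathbf Q\,[h(\xi_0)\mid Y]=\mathbf Q\,[h(\xi_\zeta)\mid Y].\tag{3.6}$$

**Proof.** Lemma 3.1 with $h_1=h_2=1$ gives $\|K\varphi\|_{\mathcal E}=\|\varphi\|_m$ for $\varphi\in C_c$. Such functions are dense in $L^2(m)$, and $K$ is continuous into $L^2(\mu)$. So $K$ is an isometry of $L^2(m)$ into $\mathcal F$, and its range is closed.

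To prove that $K$ is onto, first let $v\in C_c^\infty$. By (3.4), $\|v\|_m^2\le2\|v\|_m\|v\|_{\mathcal E}$, so
$$\|Kv\|_{\mathcal E}=\|v\|_m\le2\|v\|_{\mathcal E}.$$
Now let $u\in\mathcal F$ be $\mathcal E$-orthogonal to the range of $K$, and choose $v_n\in C_c^\infty$ converging to $u$ in $\mathcal F$. By (3.4) again,
$$\|v_n\|^2\le2\,\mathcal E(Kv_n,v_n)=2\,\mathcal E(Kv_n,v_n-u)\le4\|v_n\|_{\mathcal E}\|v_n-u\|_{\mathcal E}\to0 .$$
Hence $u=0$, and $K$ is unitary.

Finally, for $\varphi\in L^2(m)$,
$$\langle\mathcal AGh,\varphi\rangle_m=\mathcal E(Gh,K\varphi)=\langle h,K\varphi\rangle=\mathbf Q\,[h(\xi_0)\varphi(Y)].$$
This is the first equality in (3.6). The second follows by reversing the path, which leaves $Y$ unchanged. $\triangle$

## 4. Properties of the $A$-transform

### 4.1. The factorisation property

**Corollary 4.1.** *Let $\gamma$ be simple, let $h_1,h_2\in L^2(\mu)$ be bounded, and let $\varphi$ be a bounded Borel function. Then*
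$$\mathbf Q\,[h_1(\xi_0)\,\varphi(Y)\,h_2(\xi_\zeta)]=\int\varphi\cdot\mathcal AGh_1\cdot\mathcal AGh_2\;dm .\tag{4.1}$$
*Thus the two ends of the path are conditionally independent and identically distributed given $Y$.*

**Proof.** Both sides define finite signed measures in $\varphi$, so we may assume $\varphi\in C_c$. Put $w(x)=\mathbf E[\varphi(Y)h_2(\xi_\zeta)]$. By Lemma 3.1 and (3.6),
$$\mathcal E(K\psi,w)=\langle\psi,\varphi\,\mathcal AGh_2\rangle_m\qquad(\psi\in C_c).$$
Hence $\mathcal Aw=\varphi\,\mathcal AGh_2$. The left side of (4.1) is $\langle h_1,w\rangle=\mathcal E(Gh_1,w)$, and (3.5) finishes the proof. $\triangle$

Let $G_ch(x)=\mathbf E[h(\xi_\zeta);\max_R\gamma<c]$ be the normalised resolvent killed on leaving $\{\gamma<c\}$. Taking $\varphi=\mathbf 1_{\{\gamma<c\}}$ gives
$$\langle h_1,G_ch_2\rangle=\int_{\{\gamma<c\}}\mathcal AGh_1\cdot\mathcal AGh_2\;dm\qquad\text{for every }c.$$
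This is an integrated Hadamard formula that needs no regularity of the boundary.

In particular, let $W$ be white noise on $L^2(m)$. Then $h\mapsto W(\mathcal AGh)$ is the Gaussian free field with covariance $G$, and restricting the noise to $\{\gamma<c\}$ gives the field with covariance $G_c$. Since $\mathcal A$ is onto, the field determines the noise. For smooth planar domains, a construction of this kind is due to [11].

### 4.2. The contraction property

For bounded continuous $f$, the function $\Phi f(x)=\mathbf E\max_Rf$ is bounded and continuous. The operator $\Phi$ is non-linear, but we can recover its increments by averaging the operators $K_\gamma$.

**Theorem 4.2.** *Let $X$ be reversible, let $f_1,f_2$ be bounded and continuous, and put $v=f_1-f_2$ and $w=\Phi f_1-\Phi f_2$.*

*(a) If $v\in\mathcal F$, then $w\in\mathcal F$ and*
$$\|v-w\|_{\mathcal E}^2\le\|v\|_{\mathcal E}^2-\|v\|^2,\quad\text{equivalently}\quad2\,\mathcal E(v,w)\ge\|w\|_{\mathcal E}^2+\|v\|^2 .\tag{4.2}$$
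*In particular $\|w\|_{\mathcal E}\le2\|v\|_{\mathcal E}$.*

*(b) If $v$ has compact support, then $w\in\mathcal F$ and $\|w\|_{\mathcal E}^2\le\mathbf Q\,[\max_Rv^2]$.*

**Proof.** Suppose first that $v\in C_c^\infty$. For every simple $\gamma$, Theorem 3.1 and (3.4) give
$$\|v-K_\gamma v\|_{\mathcal E}^2=\|v\|_{\mathcal E}^2-2\,\mathcal E(v,K_\gamma v)+\|v\|_{m_\gamma}^2\le\|v\|_{\mathcal E}^2-\|v\|^2 .$$
So all the functions $K_\gamma v$ lie in one closed ball $\mathcal B$ of $\mathcal F$, with centre $v$. This ball is convex and closed in $L^2(\mu)$.

By Lemma 2.1(a) and Fubini's theorem, for almost every $a$ the function $\gamma_t(y)=f_2(y)+tv(y)+a\cdot y$ is simple for almost every $t\in[0,1]$. The function $t\mapsto\max_R\gamma_t$ is convex, with subgradient $v(Y_{\gamma_t})$. Therefore
$$w_a(x):=\mathbf E\big[\max_R\gamma_1-\max_R\gamma_0\big]=\int_0^1K_{\gamma_t}v(x)\,dt\quad\text{for a.e. }x,$$
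and $w_a\in\mathcal B$.

Let $a\to0$ through such values. Then $w_a\to w$ pointwise, and $|w_a|\le\mathbf E\max_R|v|$, which belongs to $L^2(\mu)$ by (2.3). Hence $w\in\mathcal B$, which is (4.2).

For general $v\in\mathcal F_b$, take $v_n\in C_c^\infty$ as in Section 2.1. The functions $\Phi(f_2+v_n)-\Phi f_2$ are bounded in $\mathcal F$ and converge pointwise to $w$. They therefore converge weakly in $\mathcal F$, and (4.2) passes to the limit.

For (b), repeat the averaging argument with the ball given by $\|K_\gamma v\|_{\mathcal E}^2=\mathbf Q[v(Y_\gamma)^2]\le\mathbf Q[\max_Rv^2]$. $\triangle$

For $f_2=0$, the bound $\|w\|_{\mathcal E}\le2\|v\|_{\mathcal E}$ is a form of Maz'ya's capacitary inequality [15], known for Dirichlet forms from [9, 24]. Theorem 4.2 gives the same constant for the difference of two expected suprema. A linear model for (4.2) is the fact that the identity minus the Cesàro operator has norm one [5].

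Part (b) also gives regularity. If $f$ is Lipschitz with compact support, apply it to $S_yf$ and $f$ to get $\|S_y\Phi f-\Phi f\|_{\mathcal E}=O(|y|)$. So the first derivatives of $\Phi f$ belong to $\mathcal F$. For standard Brownian motion this says that $\Phi f\in H^2(\mathbb R^d)$.

### 4.3. Inverting the expected supremum

By Theorem 4.2(a), $\Phi$ maps $\mathcal F_b$ into itself and extends continuously to $\mathcal F$. The extension satisfies (4.2) and commutes with the shifts $S_y$.

Representations of a reward as an expected supremum go back to [2, 3]. We need one with an energy bound. The proof uses a translation argument as in [12] and a Hilbert space argument from [8].

**Proposition 4.3.** *For each $h\in\mathcal F$ there is exactly one $f\in\mathcal F$ with $\Phi f=Gh$. It satisfies $\|f\|_{\mathcal E}\le2\|h\|_{\mathcal E}$.*

**Proof.** Uniqueness follows from (4.2). For $\varepsilon>0$, the map $f\mapsto(f-\Phi f+Gh)/(1+\varepsilon)$ is a strict contraction of $\mathcal F$. Its fixed point $f_\varepsilon$ solves
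$$\varepsilon f_\varepsilon+\Phi f_\varepsilon=Gh .$$
Let $f'_\varepsilon$ correspond to $h'$ in the same way, and put $v=f_\varepsilon-f'_\varepsilon$. By (4.2),
$$\tfrac12\|v\|^2\le\mathcal E(v,\varepsilon v+\Phi f_\varepsilon-\Phi f'_\varepsilon)=\langle v,h-h'\rangle ,$$
so $\|v\|\le2\|h-h'\|$. The choices $h'=0$ and $h'=S_yh$ give
$$\|f_\varepsilon\|\le2\|h\|,\qquad\|S_yf_\varepsilon-f_\varepsilon\|\le2\|S_yh-h\| .$$
By (2.1) and (2.2), $\|f_\varepsilon\|_{\mathcal E}\le2\|h\|_{\mathcal E}$.

For $0<\delta<\varepsilon$, (4.2) gives $\mathcal E(f_\varepsilon-f_\delta,\varepsilon f_\varepsilon-\delta f_\delta)\le0$. Equivalently,
$$(\varepsilon+\delta)\|f_\varepsilon-f_\delta\|_{\mathcal E}^2\le(\varepsilon-\delta)\big(\|f_\delta\|_{\mathcal E}^2-\|f_\varepsilon\|_{\mathcal E}^2\big).$$
As $\varepsilon\downarrow0$, the norms therefore increase to a finite limit, and $f_\varepsilon$ is Cauchy in $\mathcal F$. Its limit is the required $f$. $\triangle$

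## 5. Solution to the optimal stopping problem

Let $g\in\mathcal F_b$. We use Nagai's theorem [18]: the value function (1.1) agrees almost everywhere with the unique $u\in\mathcal F$ such that
$$u\ge g,\qquad\mathcal E(u,w)\ge0\ \text{ for all }0\le w\in\mathcal F,\qquad\mathcal E(u,u-g)=0 .\tag{5.1}$$
If $u'$ solves (5.1) for another $g'\in\mathcal F$, then $\mathcal E\big(u-u',(u-g)-(u'-g')\big)\le0$. Hence
$$\|u-u'\|_{\mathcal E}\le\|g-g'\|_{\mathcal E}.\tag{5.2}$$

### 5.1. One transform: the cost of failing co-monotonicity

The first consequence of unitarity is a quantitative counterpart of the co-monotonicity criterion in [4].

**Proposition 5.1.** *Let $g\in\mathcal F_b$, let $\gamma$ be simple, and put $a=\mathcal Ag$. Let $b\in L^2(m)$ be a non-negative, non-decreasing function of $\gamma$. Then*
$$\|V^*-Kb\|_{\mathcal E}^2\le\int_{\{b>0\}}(a-b)^2\,dm+\int_{\{b=0\}}(a^+)^2\,dm .$$
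*In particular, if $(\mathcal Ag)^+$ is a non-decreasing function of $\gamma$, then $V^*(x)=\mathbf E\,(\mathcal Ag)^+(x+\eta(x))$ almost everywhere.*

**Proof.** Put $c=a^-\mathbf 1_{\{b=0\}}$ and $g'=K(b-c)$. We check that $Kb$ solves (5.1) for $g'$.

First, $Kb-g'=Kc\ge0$. Next, $Kb=\mathbf E\max_Rb$, and deleting the part of the path before the first mark cannot increase this maximum. So $P_\lambda Kb\le Kb$, which gives $\mathcal E(Kb,w)\ge0$ for $w\ge0$. Finally, Theorem 3.1 gives $\mathcal E(Kb,Kc)=\langle b,c\rangle_m=0$.

By (5.2) and Theorem 3.1, $\|V^*-Kb\|_{\mathcal E}\le\|a-b+c\|_m$. This is the stated bound. $\triangle$

### 5.2. The candidate value functions and stopping times

Define $f_n\in\mathcal F_b$ by
$$f_0=0,\qquad f_{n+1}=\frac{n+1}{n+2}\,\big(f_n+g-\Phi f_n\big).\tag{5.3}$$
Since $f_1=g/2$, the first non-trivial supremum is attained at the maximiser of the reward, as in [4]. Later steps change the function that is maximised. Put
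$$V_n=\Phi(f_n^+),\qquad\tau_n=\inf\{t\ge0:f_n(x+X_t)\ge0\},\qquad J_n(x)=\mathbf E\,e^{-q\tau_n}g(x+X_{\tau_n}).$$

The pair $(V_n,\tau_n)$ solves the stopping problem with reward $\Phi f_n$ exactly. This is the usual verification argument [3, 7]. For any stopping time $\tau$,
$$\mathbf E\,e^{-q\tau}\Phi f_n(\xi_\tau)=\mathbf E\big[\max_{R[\tau,\zeta]}f_n;\ \tau<\zeta\big]\le\mathbf E\max_Rf_n^+=V_n(x).$$
Equality holds for $\tau_n$, because $f_n(\xi_t)<0$ before $\tau_n$, and $f_n(\xi_{\tau_n})\ge0$ when $\tau_n<\infty$.

### 5.3. The convergence theorem

**Theorem 5.2.** *Let $X$ be a reversible Lévy process in $\mathbb R^d$, and let $g\in\mathcal F_b$. For $n\ge1$ put*
$$\rho_n=\inf_{h\in\mathcal F}\Big(\|g-Gh\|_{\mathcal E}+\frac4n\|h\|_{\mathcal E}\Big).$$
*Then $\rho_n\to0$, and*
$$\|V^*-V_n\|_{\mathcal E}\le\rho_n,\qquad\|V^*-J_n\|\le3\rho_n .$$
*Suppose further that $g=Gh$ with $h\in\mathcal F$, as holds for $g\in C_c^\infty$. Then $\rho_n\le4\|h\|_{\mathcal E}/n$, and the solution $f\in\mathcal F$ of $\Phi f=g$ satisfies $\|f_n-f\|\le4\|h\|_{\mathcal E}/\sqrt n$.*

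**Proof.** By (4.2), scheme (5.3) is Halpern's iteration [10] for a non-expansive map. We adapt Lieder's estimate [14], since the map need not have a fixed point.

Put $r_n=g-\Phi f_n$ and $\alpha_n=\mathcal E(f_n,r_n)$. From (5.3),
$$f_{n+1}-f_n=\frac{(n+1)r_n-f_n}{n+2}=r_n-\frac{f_{n+1}}{n+1}.$$
By (4.2),
$$\mathcal E(f_{n+1}-f_n,\,r_n-r_{n+1})\ge\tfrac12\|r_n-r_{n+1}\|_{\mathcal E}^2 .$$
Pair the first expression for $f_{n+1}-f_n$ with $r_n$, and the second with $r_{n+1}$. The cross terms cancel, leaving
$$\frac{\alpha_{n+1}}{n+1}-\frac12\|r_{n+1}\|_{\mathcal E}^2\ \ge\ \frac1{n+2}\Big(\alpha_n-\frac n2\|r_n\|_{\mathcal E}^2\Big).$$
Since $\alpha_0=0$, induction gives
$$\alpha_n\ge\tfrac n2\|r_n\|_{\mathcal E}^2 .\tag{5.4}$$

Now take any $f\in\mathcal F$, and put $r=g-\Phi f$. The identity minus $\Phi$ is non-expansive, so (5.3) implies
$$(n+2)\|f_{n+1}-f\|_{\mathcal E}\le(n+1)\big(\|f_n-f\|_{\mathcal E}+\|r\|_{\mathcal E}\big)+\|f\|_{\mathcal E}.$$
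Summing,
$$\|f_n-f\|_{\mathcal E}\le\|f\|_{\mathcal E}+\tfrac n2\|r\|_{\mathcal E}.\tag{5.5}$$
Also $\mathcal E(f_n-f,r_n-r)\le0$ by (4.2). With (5.4) and (5.5) this gives
$$\tfrac n2\|r_n\|_{\mathcal E}^2\le\mathcal E(f_n-f,r)+\mathcal E(f,r_n)\le\tfrac n2\|r\|_{\mathcal E}^2+\|f\|_{\mathcal E}\big(\|r\|_{\mathcal E}+\|r_n\|_{\mathcal E}\big).$$
Consequently
$$\|r_n\|_{\mathcal E}\le\|r\|_{\mathcal E}+\frac2n\|f\|_{\mathcal E}.\tag{5.6}$$
Choosing $f$ from Proposition 4.3 yields $\|r_n\|_{\mathcal E}\le\rho_n$. Moreover $\rho_n\to0$, because $G\mathcal F$ is dense in $\mathcal F$.

Since $V_n$ is the value function for the reward $g-r_n$, (5.2) gives $\|V^*-V_n\|_{\mathcal E}\le\rho_n$. Next,
$$|J_n-V_n|=\big|\mathbf E\,e^{-q\tau_n}r_n(\xi_{\tau_n})\big|\le\Phi|r_n| .$$
By (2.2), taking absolute values does not increase energy. So Theorem 4.2 gives $\|\Phi|r_n|\|\le2\rho_n$, and hence $\|V^*-J_n\|\le3\rho_n$.

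Finally, suppose $\Phi f=g$, so that $r=0$. By (4.2), (5.5) and (5.6),
$$\|f_n-f\|^2\le2\|f_n-f\|_{\mathcal E}\|r_n\|_{\mathcal E}\le\frac4n\|f\|_{\mathcal E}^2\le\frac{16}n\|h\|_{\mathcal E}^2 .\qquad\triangle$$

## 6. Examples

### 6.1. A known example. The one-sided case

Let $d=1$, let $X$ be symmetric, and take $\gamma(x)=x$. Then $\eta(x)=M=\sup_{t\le e_q}X_t$, and $m$ is Lebesgue measure. The operator $\mathcal A$ has Fourier multiplier $1/\mathbf Ee^{ipM}$, as in [4]. Theorem 3.1 becomes
$$|\mathbf E\,e^{ipM}|^2=\frac q{q+\Psi(p)},$$
which is the symmetric Wiener–Hopf factorisation.

This example also shows that reversibility cannot simply be dropped. For a spectrally negative stable process of index $\alpha\in(1,2)$, the variable $M$ is exponential, so the range of $K$ is $H^1$. The energy space defined by the real part of the exponent is the larger space $H^{\alpha/2}$.

### 6.2. A two-sided example

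Let $X$ be standard Brownian motion on the line, let $q=\frac12$, and take $\gamma(x)=|x|$. This function is simple by Lemma 2.1(b).

For $y>|x|$, the path reaches $y$ before $-y$ and before $e_q$ with probability $\sinh(y+x)/\sinh2y$. Starting from $y$, it is killed before leaving $(-y-\varepsilon,y+\varepsilon)$ with probability $\varepsilon\tanh y+o(\varepsilon)$. Together with the reflected calculation, this gives
$$\mathbf P(x+\eta(x)\in dy)=\frac{\sinh|x+y|}{2\cosh^2y}\,\mathbf 1_{\{|y|>|x|\}}\,dy,\qquad m(dy)=\tanh^2y\,dy .$$
Insert $h=u-u''$ in (3.6) and integrate by parts. The result is
$$\mathcal Au(y)=\frac{u(y)\cosh2y-u(-y)-u'(y)\sinh2y}{2\sinh^2y}.$$
The Plancherel identity reads
$$\int(u^2+u'^2)\,dy=\int\Big(u'(y)-\frac{u(y)\cosh2y-u(-y)}{\sinh2y}\Big)^2dy .$$
It can be checked directly by separating $u$ into even and odd parts.

For an even reward, $\mathcal Ag(y)=g(y)-g'(y)\coth y$. Its zeros are the solutions of the smooth-fit equation for a multiple of $\cosh x$ on $(-y,y)$.

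## 7. Conclusion and further development

For reversible Lévy processes, the position of the maximum of any simple function defines a unitary transform of the energy space. This extends the Wiener–Hopf factorisation to non-monotone functions in any dimension. For bounded continuous rewards of finite energy, it bounds the error caused by a failure of co-monotonicity, and it yields the convergent iteration (5.3).

Three questions remain open here. Theorem 5.2 does not cover polynomial or exponential rewards, which are unbounded. It treats expectations as exact, so a Monte Carlo implementation needs its own error analysis. Finally, we do not know whether (5.3) converges for non-reversible processes.
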